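# Who Pays for the Taylor Remainder? A One-Potential Proof of the Error Bound for Stage Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Accountability attribution measures how a trained model would change if one stage of its training were skipped. Zhang, Du, Ma and Lakkaraju showed that a linearized estimate of this change has error quadratic in the total size of the skipped updates. Their proof unrolls two recursions, substitutes one into the other, and bounds the resulting sum. We prove the same bound, with the same hypotheses and constant, from a single one-step inequality. We exhibit a potential that starts at the prefactor of the bound, grows by at most a fixed factor per step, and ends above the estimation error. The original paper defines its stage estimator in two inequivalent ways. Our proof covers the definition used in the original proof. For the other, a sum of single-step scores, we show that the quadratic bound is false and prove a corrected bound.

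## 1. Introduction

Models are trained in stages, and an auditor may want to know what one stage contributed to the final model. Zhang et al. (2026) define this contribution by a counterfactual run in which the updates of the stage are skipped. They estimate it without retraining, by linearizing the optimizer along the observed run. Their main theorem, the *Error Bound for Stage Effect Estimation* (their §4.3, proved in their App. B), controls the error of this linearization.

Their proof, the only earlier one that we know, has three parts. First, it unrolls a recursion to bound the distance between the two runs at all times. Second, it unrolls the linearization error into a sum of propagated Taylor remainders, inserts the first bound, and estimates the resulting exponentials of partial sums of learning rates. Third, it combines both bounds with an expansion of the performance function.

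We replace this with an accounting argument. Alongside the current error, we keep a quadratic reserve that is large enough to pay for all remainders still to come. Each step pays for its own remainder out of the reserve. We then need neither a separate bound on the distance between the runs nor a sum of propagated remainders. The paper makes two contributions:

- We give a **one-potential proof** of the error bound, for an arbitrary set of skipped steps and with the original constant (Theorem 4.1). It uses only the triangle, mean value and Taylor inequalities.
- We determine **which estimator the bound applies to**. It holds for the estimator defined in the original proof. It fails for the additive score defined in the original main text (§5.1), for which we supply the missing term (Proposition 4.2).

## 2. Related Work

**Error bounds for trajectory-based attribution.** Hara et al. (2019) linearize SGD along its trajectory to estimate the effect of deleting one example, and bound the error when the Hessian is Lipschitz. Wang et al. (2025) refine this bound under decay assumptions on learning rates and curvature. Deng et al. (2026) and Liu and Li (2026) study AdamW through multistep expansions of the error. The stage-level problem, the estimators and the statement of Theorem 4.1 are due to Zhang et al. (2026). We use the same one-step estimates as they do. Our contribution is the way these estimates are combined.

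**Interactions between deletions.** Shi et al. (2025) show that adding up the effects of repeated deletions of one example omits a term linear in the accumulated displacement. The failure of the additive score in §5.1 is the same phenomenon for skipped steps.

**Potential functions.** Paying for costs out of a potential is the standard method of amortized analysis (Tarjan, 1985). Bansal and Gupta (2019) present such proofs for gradient methods, and Viswanath (1999) uses Lyapunov functions to bound errors of ODE solvers. Adding a quadratic term whose decrease offsets the growth of a linear term is familiar from the functional of Glimm (1965). We have not seen the potential below used for attribution.

## 3. Preliminaries

Vector norms are Euclidean and matrix norms are operator norms.

### 3.1 Optimization Dynamics

The optimizer state $\xi=(\theta,v)\in\mathbb R^{2p}$ consists of parameters and velocity. Let $\mathcal L_k(\theta)$ be the average of the loss $\mathcal L(\theta,x)$ over the batch used at step $k$. With momentum $\mu$, weight decay $\lambda$ and learning rate $0\le\eta_k\le\eta$, step $k$ of SGD is the map

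$$
\Psi_k(\theta,v)=(\theta-\eta_kv^+,\;v^+),\qquad v^+=\mu v+\nabla\mathcal L_k(\theta)+\lambda\theta .
$$

The observed run is $\xi_{k+1}=\Psi_k(\xi_k)$ for $0\le k<K$. Its increments and propagators are

$$
u_k=\xi_{k+1}-\xi_k,\qquad M_k=D\Psi_k(\xi_k).
$$

### 3.2 Taylor's Inequality

If $Df$ is $C$-Lipschitz on the segment from $y$ to $y-h$, then

$$
\|f(y)-f(y-h)-Df(y)h\|
=\Big\|\int_0^1\big(Df(y-sh)-Df(y)\big)h\,ds\Big\|
\le \tfrac C2\|h\|^2. \tag{1}
$$

The map $\Psi_k$ is the sum of a linear map and $(-\eta_k\nabla\mathcal L_k(\theta),\nabla\mathcal L_k(\theta))$. So if the loss has an $L$-Lipschitz Hessian, (1) applies to $\Psi_k$ with constant

$$
B=\sqrt{1+\eta^2}\,L .
$$

## 4. A Potential for Stage Attribution

### 4.1 Problem Formalization

A stage is a nonempty set $S\subseteq\{0,\dots,K-1\}$, not necessarily an interval. Its first step and total size are

$$
m=\min S,\qquad D_S=\sum_{t\in S}\|u_t\|.
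$$

The counterfactual run $\xi'_k=(\theta'_k,v'_k)$ starts at $\xi_0$. It satisfies $\xi'_{k+1}=\xi'_k$ for $k\in S$ and $\xi'_{k+1}=\Psi_k(\xi'_k)$ otherwise. The displacement $\delta_k=\xi_k-\xi'_k$ therefore obeys

$$
\delta_m=0,\qquad
\delta_{k+1}=\begin{cases}\delta_k+u_k,&k\in S,\\ \Psi_k(\xi_k)-\Psi_k(\xi_k-\delta_k),&k\notin S.\end{cases} \tag{2}
$$

Fix a test instance and write $\gamma(\theta)$ for the performance on it. The causal effect of the stage is

$$
\tau_{K,S}=\gamma(\theta_K)-\gamma(\theta'_K).
$$

### 4.2 Two Estimators of the Effect

Write $[\,\cdot\,]_\theta$ for the parameter block of a state. The first estimator linearizes (2). It is the one that Zhang et al. define and bound in their App. B.

**Estimator 4.1 (Linearized stage effect).** Let $\hat\tau_{K,S}=\nabla\gamma(\theta_K)^\top[\hat\delta_K]_\theta$, where

$$
\hat\delta_m=0,\qquad
\hat\delta_{k+1}=\begin{cases}\hat\delta_k+u_k,&k\in S,\\ M_k\hat\delta_k,&k\notin S.\end{cases} \tag{3}
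$$

Their main text (Estimator 4.3 there) uses the same symbol for a sum of single-step scores. We give that sum its own symbol.

**Estimator 4.2 (Additive score).** Let $\tilde\tau_{K,S}=\sum_{t\in S}\hat\tau_{K,\{t\}}$. By linearity, $\tilde\tau_{K,S}=\nabla\gamma(\theta_K)^\top[\tilde\delta_K]_\theta$, where

$$
\tilde\delta_m=0,\qquad \tilde\delta_{k+1}=M_k\tilde\delta_k+\mathbf 1_{k\in S}\,u_k. \tag{4}
$$

The two estimators agree when $|S|=1$. In general they differ, because (4) applies $M_k$ even at skipped steps.

### 4.3 Accuracy of the Estimators

**Theorem 4.1 (Error bound of Zhang et al.).** *Suppose that:*

1. *The loss is twice differentiable in $\theta$, and its Hessian is $L$-Lipschitz.*
2. *For some $\Lambda\ge0$ and all $m\le k<K$, we have $\|D\Psi_k\|\le e^{\eta_k\Lambda}$ on the segment from $\xi_k$ to $\xi'_k$.*
3. *The function $\gamma$ is twice differentiable, with $\|\nabla\gamma\|\le G_1$ and $\|\nabla^2\gamma\|\le G_2$ on the segment from $\theta_K$ to $\theta'_K$.*

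*Then, with $L_\gamma=G_1\sqrt{1+\eta^2}\,L\,(K-m)+G_2$,*

$$
|\tau_{K,S}-\hat\tau_{K,S}|\le\frac{L_\gamma D_S^2}{2}\,e^{2\eta\Lambda(K-m)}. \tag{5}
$$

The constant $L_\gamma$ is exactly the one in the original proof. That proof uses $\Lambda\ge0$ implicitly, and §5.2 shows that this condition cannot be dropped.

The proof is in App. A. It tracks the single quantity

$$
V_k=\underbrace{G_1\|\delta_k-\hat\delta_k\|}_{\text{error so far}}
+\underbrace{\tfrac12\big(G_2+G_1B(K-k)\big)\Big(\|\delta_k\|+\sum_{t\in S,\,t\ge k}\|u_t\|\Big)^2}_{\text{reserve}} .
$$

The coefficient of the reserve holds one share $G_1B$ for each remaining step and one share $G_2$ for the final evaluation of $\gamma$. Skipped updates are counted in advance, so a skipped step costs nothing. An executed step spends its share on its Taylor remainder.

The additive score needs one more term, which we derive in App. B.

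**Proposition 4.2 (Error bound for the additive score).** *Under the hypotheses of Theorem 4.1, let $\kappa_S=\sum_{t\in S,\,t>m}\|I-M_t\|$. Then*

$$
|\tau_{K,S}-\tilde\tau_{K,S}|\le\frac{L_\gamma D_S^2}{2}\,e^{2\eta\Lambda(K-m)}+G_1\kappa_SD_S\,e^{\eta\Lambda(K-m-1)} .
$$

## 5. Examples

Both examples use the same two-step run. Take $p=1$, $\mathcal L=\theta^2/4$, $\eta_k=\eta=1$, $\mu=\lambda=0$, $K=2$, $S=\{0,1\}$ and $\xi_0=(a,0)$ with $a>0$. Then $L=0$, and $\Psi_k(\theta,v)=(\theta/2,\theta/2)$ is linear with norm $2^{-1/2}$. Direct computation gives

$$
u_0=(-\tfrac a2,\tfrac a2),\qquad u_1=(-\tfrac a4,-\tfrac a4),\qquad D_S^2=\tfrac{9a^2}{8},
$$

$$
[\delta_2]_\theta=[\hat\delta_2]_\theta=-\tfrac{3a}4,\qquad [\tilde\delta_2]_\theta=-\tfrac a2 .
$$

### 5.1 The Additive Score Has No Quadratic Bound

Let $\gamma(\theta)=\theta$. The hypotheses hold with $\Lambda=0$, $G_1=1$ and $G_2=0$, so the right side of (5) is zero. Estimator 4.1 is indeed exact, but

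$$
|\tau_{2,S}-\tilde\tau_{2,S}|=a/4 .
$$

Enlarging $L_\gamma$ does not help. The ratio of this error to $D_S^2$ is $2/(9a)$, which is unbounded as $a\to0$ while $L,G_1,G_2,\Lambda,\eta$ and $K$ stay fixed.

### 5.2 The Stability Constant Must Be Nonnegative

Let $\gamma(\theta)=\theta^2/2$ near $[0,a]$, so that we may take $L_\gamma=G_2=1$. Then

$$
|\tau_{2,S}-\hat\tau_{2,S}|=\tfrac12(3a/4)^2=D_S^2/4 .
$$

The Jacobian bound holds with $\Lambda=-\frac12\log2$, but for that value the right side of (5) is only $D_S^2/8$.

## 6. Discussion and Limitations

The proof uses the form of the optimizer only through the constant $B$. It therefore applies to any update maps that satisfy the stability hypothesis and have $B$-Lipschitz Jacobians on the same segments, with $L_\gamma=G_1B(K-m)+G_2$.

The limitations of the theorem remain. The bound is exponential in the horizon when $\Lambda>0$, and its hypotheses involve the unobserved run. The counterexample in §5.1 concerns only the guarantee for the additive score. It does not contradict the empirical correlations reported by Zhang et al.

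## 7. Conclusion

The error bound for stage attribution follows from a one-step inequality for one potential, with no loss in hypotheses or constants. The bound belongs to the estimator that omits the propagators at skipped steps. Summing single-step scores instead adds an error that can be linear in the size of the stage.

## Impact Statement

This work is theoretical. It may help auditors match a stage score to the guarantee that holds for it.

## References

Bansal, N. and Gupta, A. Potential-function proofs for gradient methods. *Theory of Computing*, 15(4):1–32, 2019. arXiv:1712.04581.

Deng, J., Hu, P., Jin, S., Lu, H., Wang, J. T., Zhang, S., and Ma, J. W. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

Glimm, J. Solutions in the large for nonlinear hyperbolic systems of equations. *Communications on Pure and Applied Mathematics*, 18:697–715, 1965.

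Hara, S., Nitanda, A., and Maehara, T. Data cleansing for models trained with SGD. In *NeurIPS*, 2019. arXiv:1906.08473.

Liu, K. and Li, S. Finite-horizon input-output dynamics of minibatch perturbations in AdamW. arXiv:2608.19762, 2026.

Shi, Y., Yang, S., Su, Y., Zhang, R., and Xu, M. Cross-epoch bias in SGD-based leave-one-out influence: Analysis and accumulative correction. arXiv:2510.26185, 2025.

Tarjan, R. E. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods*, 6(2):306–318, 1985.

Viswanath, D. Convergence of numerical ODE solvers and Lyapunov's theory of stability. arXiv:math/9904136, 1999.

Wang, J. T., Song, D., Zou, J., Mittal, P., and Jia, R. Capturing the temporal dependence of training data influence. In *ICLR*, 2025. arXiv:2412.09538.

Zhang, S., Du, H., Ma, J. W., and Lakkaraju, H. Who gets credit or blame? Attributing accountability in modern AI systems. In *ICML*, 2026. arXiv:2506.00175.

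## Appendix A. Error Bound for the Linearized Stage Effect

For $m\le k\le K$ we use the following notation:

- $q=e^{\eta\Lambda}\ge1$ is the growth factor of one step.
- $e_k=\delta_k-\hat\delta_k$ is the linearization error.
- $z_k=\|\delta_k\|+\sum_{t\in S,\,t\ge k}\|u_t\|$ is the displacement plus the updates still to be skipped.
- $c_k=G_2+G_1B(K-k)$ is the coefficient of the reserve.

*Proof of Theorem 4.1.* We show that $V_k=G_1\|e_k\|+\frac12c_kz_k^2$ satisfies $V_{k+1}\le q^2V_k$ for $m\le k<K$.

If $k\in S$, both (2) and (3) add $u_k$. Hence $e_{k+1}=e_k$, and $z_{k+1}\le z_k$ by the triangle inequality. Since $c_{k+1}\le c_k$, we get $V_{k+1}\le V_k\le q^2V_k$.

If $k\notin S$, stability and the mean value inequality give $\|\delta_{k+1}\|\le q\|\delta_k\|$, so $z_{k+1}\le qz_k$. Also $e_{k+1}=M_ke_k+(\delta_{k+1}-M_k\delta_k)$, so (1) gives $\|e_{k+1}\|\le q\|e_k\|+\frac B2z_k^2$. Since $G_1B+c_{k+1}=c_k$,

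$$
V_{k+1}\le qG_1\|e_k\|+\tfrac12\big(G_1B+q^2c_{k+1}\big)z_k^2\le q^2V_k .
$$

At the start, $e_m=0$, $z_m=D_S$ and $c_m=L_\gamma$. At the end, $z_K=\|\delta_K\|$ and $c_K=G_2$. Applying (1) to $\gamma$ therefore gives

$$
|\tau_{K,S}-\hat\tau_{K,S}|\le G_1\|e_K\|+\tfrac12G_2\|\delta_K\|^2=V_K\le q^{2(K-m)}V_m=\frac{L_\gamma D_S^2}{2}\,e^{2\eta\Lambda(K-m)}. \qquad\blacksquare
$$

## Appendix B. Error Bound for the Additive Score

This appendix is not needed for Theorem 4.1.

*Proof of Proposition 4.2.* Keep $q=e^{\eta\Lambda}$, and for $m<k\le K$ set

$$
d_k=\hat\delta_k-\tilde\delta_k,\qquad
y_k=\|\hat\delta_k\|+\sum_{t\in S,\,t\ge k}\|u_t\|,\qquad
b_k=\sum_{t\in S,\,t\ge k}\|I-M_t\| .
$$

By (3), $y_{k+1}\le qy_k$. Subtracting (4) from (3) gives

$$
d_{k+1}=M_kd_k+\mathbf 1_{k\in S}\,(I-M_k)\hat\delta_k .
$$

The potential $U_k=\|d_k\|+b_ky_k$ therefore satisfies

$$
U_{k+1}\le q\|d_k\|+(b_k-b_{k+1})y_k+q\,b_{k+1}y_k\le qU_k .
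$$

Since $\hat\delta_{m+1}=\tilde\delta_{m+1}=u_m$, we have $U_{m+1}=\kappa_SD_S$. Hence

$$
|\hat\tau_{K,S}-\tilde\tau_{K,S}|\le G_1\|d_K\|=G_1U_K\le G_1\kappa_SD_S\,q^{K-m-1}.
$$

Adding (5) completes the proof. $\blacksquare$
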